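# LIMIT LAWS AND LOG-PERIODIC OSCILLATION FOR NEWTON-RAPHSON STOCHASTIC APPROXIMATION OVER THE INTEGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lim (2009) showed that a Newton-Raphson version of stochastic approximation over the integers has error $O_p(1/n)$ when the simulation errors are bounded and the gain constant is large. We study the same recursion with nondegenerate i.i.d. errors, for a strictly unimodal objective whose increments grow at most linearly. For every gain constant, the rate $1/n$ holds if and only if the errors have a finite mean. We then describe $n(\theta_n-\theta_*)$, assuming a finite mean and truncation levels for the Hessian estimate that strictly bracket its true value. Under a nonlattice condition, it has an explicit limit law. For integer-valued observations that have all moments and can tie at the minimizer and its two neighbors, there is a dichotomy. If the two neighbors have the same objective value, the limit law is discrete. Otherwise the rescaled error, taken modulo a lattice, oscillates periodically in $\log n$, with an explicit period and a random phase. For deterministic gains we give an example with no limit law.

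## 1 INTRODUCTION

Order quantities, buffer sizes and staffing levels are integers, and their effect on cost can often be measured only by simulation. Stochastic approximation (Robbins and Monro 1951) was adapted to such problems by Dupač and Herkenrath (1982) and by Lim and Glynn (2006). Lim (2009) added a Newton-Raphson scaling, in which a simulated first difference is divided by an average of simulated second differences. Her main theorem states that the iterates satisfy $|\theta_n-\theta_*|=O_p(1/n)$. It requires bounded errors, a bounded starting point, increments of the objective that grow at least linearly, and a gain constant above a threshold that depends on the unknown objective.

The rate $1/n$ has since been obtained in related settings. Lim (2011) proved it in the mean for convex objectives with a kink at the minimizer. Law, Walton, and Yang (2022) proved exponential tail bounds on the scale of the step size, in any dimension, for sub-exponential noise. Yu, Banerjee, and Ritov (2025) compare the rate $1/n$ with that of a faster bisection procedure. These results bound the error of stochastic approximation but do not identify its distribution. Non-normal limits are known for certain continuous regression functions (Kersting 1978, Kaniovski and Pflug 1995). At a kink, Law, Walton, and Yang (2022, Section 3.4) raise the question of convergence in distribution and consider it likely.

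Near the minimizer, the rescaled error resembles a random walk whose drift depends on its sign. Such walks were introduced by Kemperman (1974), and their stationary law was found by Borovkov (1980); see also Vysotsky (2024). That law is the natural candidate for the limit. With integer-valued observations, however, the walk never changes its fractional part. The fractional part of the rescaled error is then governed by corrections of order $1/n$ per iteration, and these are not summable.

We sharpen Lim's theorem in three ways, without changing the algorithm. Throughout, the objective is strictly unimodal, its increments grow at most linearly, and the errors are i.i.d. and nondegenerate.

First, a finite mean is necessary and sufficient for the rate $1/n$, whatever the gain constant (Theorem 1). Second, with a finite mean and suitable truncation levels, the candidate limit is correct for all nonlattice problems, with no further moment or smoothness condition (Theorem 2). Third, for lattice observations with all moments, we determine the motion of the fractional part, except in one borderline case. It rotates periodically in $\log n$ at an asymmetric minimum (Theorem 3) and locks to the lattice at a symmetric one (Theorem 4). In particular, convergence in distribution can fail at a kink even with bounded noise.

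Section 2 states the results and Section 3 proves them. Section 4 works out an example and proves that it has no limit law.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

We minimize $f:\mathbb Z\to\mathbb R$. Write $[x]$ for the integer nearest to $x$, with any fixed rule for ties. Fix $c>0$ and $0<a\le b<\infty$.

**Algorithm** (Lim 2009). Start from a real random variable $\theta_1$. At iteration $n$:

1. Observe $X_n^+=f(\lceil\theta_n\rceil)+\varepsilon_n^+$ and $X_n^-=f(\lfloor\theta_n\rfloor)+\varepsilon_n^-$.
2. Observe $X_n'=f([\theta_n]-1)+\varepsilon_n'$, $X_n''=f([\theta_n])+\varepsilon_n''$ and $X_n'''=f([\theta_n]+1)+\varepsilon_n'''$. Let $H_n$ be the point of $[a,b]$ nearest to $n^{-1}\sum_{i\le n}(X_i'-2X_i''+X_i''')$.
3. Set
$$\theta_{n+1}=\theta_n-\frac cn\,\frac{X_n^+-X_n^-}{H_n}.\tag{1}$$

All errors are independent copies of a random variable $\varepsilon$ and are independent of $\theta_1$. The choice $a=b$ gives deterministic gains.

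Let $\mathcal F_n$ be generated by $\theta_1$ and the errors of the first $n$ iterations. An *initial event* is an event of positive probability in some $\mathcal F_n$; the whole sample space is one. Put
$$\beta_\pm=f(\theta_*\pm1)-f(\theta_*),\qquad \xi_n=\varepsilon_n^--\varepsilon_n^+,$$
and let $\xi$ be a copy of $\xi_1$. Its law is symmetric. We use the following assumptions.

- **A1.** $f$ is strictly decreasing on $\{\theta\le\theta_*\}$ and strictly increasing on $\{\theta\ge\theta_*\}$.
- **A2.** $|f(\theta+1)-f(\theta)|\le C(1+|\theta-\theta_*|)$ for some $C$ and all $\theta$.
- **A3.** $\varepsilon$ is not almost surely constant.
- **A4.** $E|\varepsilon|<\infty$.
- **A5.** Either $a<\beta_++\beta_-<b$, in which case we put $h=\beta_++\beta_-$, or $a=b$, in which case we put $h=a$.
- **A6.** All moments of $\varepsilon$ are finite.
- **A7.** The three laws of $f(\theta)+\varepsilon$, $\theta\in\{\theta_*-1,\theta_*,\theta_*+1\}$, have a common atom.

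The hypotheses of Lim's rate theorem imply A1, A2 and A4–A6. Assumption A3 is needed there too, because without noise a recursion started at an integer never moves.

**Theorem 1** *Under A1–A3, the following are equivalent:*

*(i) $E|\varepsilon|<\infty$;*

*(ii) $\theta_n\to\theta_*$ with probability one;*

*(iii) $|\theta_n-\theta_*|=O_p(1/n)$.*

Under A1–A5, define
$$Y_n=\frac hc\,n(\theta_n-\theta_*),\qquad Y=U+\xi+M_+-M_-.\tag{2}$$
The four summands are independent, $U$ is uniform on $(-\beta_+,\beta_-)$, and $M_\pm$ has the law of $\max_{n\ge0}(\xi_1+\dots+\xi_n-n\beta_\pm)$. The law of $Y$ is the stationary law of Borovkov (1980), specialized to our increments.

The problem is *nonlattice* if no set $d\mathbb Z$ contains both $\beta_++\beta_-$ and the support of $\xi$. It is *arithmetic with span $d$* if $d>0$ is the largest number for which $d\mathbb Z$ contains $\beta_+$, $\beta_-$ and the support of $\xi$. Integer-valued observations give an arithmetic problem.

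**Theorem 2** *Assume A1–A5 and that the problem is nonlattice. Then $Y_n\Rightarrow Y$, given any initial event.*

If $E\varepsilon^2=\infty$, then $EM_\pm=\infty$ (Asmussen 2003, Theorem X.2.1). In that case Theorem 2 gives $nE|\theta_n-\theta_*|\to\infty$, so Theorem 1 cannot be deduced from a rate in the mean.

Under A6, $Y$ has all moments, by the same reference. Its mean is
$$m=\tfrac12(\beta_--\beta_+)+EM_+-EM_-.\tag{3}$$
Consider an arithmetic problem with $\beta_+\ne\beta_-$. By reflection we may assume $\beta_->\beta_+$. Realizing both maxima on the same sequence shows that $EM_+\ge EM_-$, with strict inequality if $P(\xi>\beta_+)>0$. Hence $m>d/2$, except in the borderline case where $\beta_--\beta_+=d$ and $|\xi|\le\beta_+$ almost surely.

**Theorem 3** *Assume A1–A6, that the problem is arithmetic with span $d$, and that $m>d/2$. Put $\rho=(2m+d)/(2m-d)$. Let $\varphi$ have period $\log\rho$, with $\varphi(t)=(m-d/2)(e^t-1)$ for $0\le t<\log\rho$.*

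*(a) There is a random variable $\tau$ such that, with probability one, for every $\delta>0$,*
$$\operatorname{dist}\big(Y_n-\varphi(\log n+\tau),\,d\mathbb Z\big)=O(n^{-1/2+\delta}).\tag{4}$$

*(b) There is an initial event given which $Y_n$ does not converge in distribution.*

*(c) If A7 also holds, then for all but countably many $t$, $Y_n\Rightarrow d\lfloor Y/d\rfloor+\varphi(t+\tau)$ along every sequence $n\to\infty$ with $\log n\to t$ modulo $\log\rho$. Here $Y$ is independent of $\tau$.*

**Theorem 4** *Assume A1–A6, that the problem is arithmetic with span $d$, and that $\beta_+=\beta_-$.*

*(a) With probability one, $\operatorname{dist}(Y_n,d\mathbb Z)\to0$ and the empirical distribution of $Y_1,\dots,Y_n$ converges weakly to the law of $d[Y/d]$.*

*(b) If A7 also holds and $a<b$, then $Y_n\Rightarrow d[Y/d]$, given any initial event.*

Under A7, both $\beta_+$ and $\beta_-$ are atoms of $\xi$. The problem is then nonlattice or arithmetic, and the borderline case cannot occur. Theorems 2–4 therefore give a complete criterion.

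**Corollary 1** *Assume A1–A7 and $a<b$. Then $Y_n$ converges in distribution given every initial event if and only if the problem is nonlattice or $f(\theta_*-1)=f(\theta_*+1)$.*

We claim nothing beyond Theorem 1 for the borderline case, for arithmetic problems without A6, or for problems that are neither nonlattice nor arithmetic.

## 3 PROOFS

Take $\theta_*=0$. Put $g(x)=f(\lceil x\rceil)-f(\lfloor x\rfloor)$ and $a_n=c/(nH_n)$. Then
$$\theta_{n+1}=\theta_n-a_ng(\theta_n)+a_n\xi_n,\qquad c/b\le na_n\le c/a.\tag{5}$$
The function $g$ vanishes on $\mathbb Z$, has the sign of $x$ elsewhere, and satisfies $|g(x)|\le C(1+|x|)$ after enlarging $C$. On $(-1,1)$ it equals
$$s(x)=\beta_+1\{x>0\}-\beta_-1\{x<0\}.$$
Let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$ and $\varepsilon_n',\varepsilon_n'',\varepsilon_n'''$. Then $\theta_n$ and $a_n$ are $\mathcal G_n$-measurable, and $\xi_n$ is independent of $\mathcal G_n$.

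### 3.1 The Rate of Convergence

**Proof of Theorem 1** *(i) implies (ii).* By symmetry, the terms $a_n\xi_n1\{|\xi_n|\le n\}$ are martingale differences. Since $E|\xi|<\infty$, their variances are summable, and $|\xi_n|\le n$ eventually. So $\sum a_n\xi_n$ converges almost surely.

As in Lim (2009), we look at the last nonpositive iterate. Suppose that $Ca_k\le1$, $\theta_k\le0$, and $\theta_i>0$ for $k<i\le n$. Then $\theta_k-a_kg(\theta_k)\le Ca_k$, so
$$\theta_{n+1}\le Ca_k+\sum_{i=k}^na_i\xi_i-\sum_{i=k+1}^na_ig(\theta_i).\tag{6}$$
Hence $\limsup\theta_n\le0$ if $\theta_k\le0$ infinitely often.

Suppose instead that $\theta_n>0$ eventually. By (5), $\sum a_ng(\theta_n)$ and $\theta_n$ both converge. On the nonintegers of a bounded subset of $(0,\infty)$, $g$ has a positive minimum. So $\sum n^{-1}1\{\theta_n\notin\mathbb Z\}<\infty$. For large $n$, if $\theta_n$ and $\theta_{n+1}$ are both integers then they are equal, and $\xi_n=0$. Thus $\sum n^{-1}1\{\xi_n\ne0\}<\infty$, which has probability zero by A3. Therefore $\limsup\theta_n\le0$ almost surely, and reflection gives (ii).

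*(i) implies (iii).* Put $\gamma=c\beta_+/b$. Almost surely, for all large $n$, some $k\in(n/2,n]$ has $\theta_k\le0$. Otherwise the iterate would fall by at least $\gamma\log2-o(1)$ over infinitely many such intervals, contrary to (ii). By (6), almost surely for all large $n$,
$$n\theta_{n+1}\le C_1+\max_{n/2<k\le n}\sum_{i=k}^n(na_i\xi_i-\gamma),\tag{7}$$
where $C_1$ is a constant. In this range $na_i\le A:=2c/a$.

Choose $L$ with $A\,E[|\xi|;|\xi|>L]<\gamma/2$. The maximum in (7) is at most
$$\max_k\sum_{i=k}^n\big(A|\xi_i|1\{|\xi_i|>L\}-\gamma/2\big)+\max_k\sum_{i=k}^n\big(na_i\xi_i1\{|\xi_i|\le L\}-\gamma/2\big).$$
The first term is stochastically dominated by the supremum of a fixed random walk with negative drift. By Azuma's inequality, the second exceeds $t>0$ with probability at most
$$\sum_{j\ge1}\exp\{-(t+\gamma j/2)^2/(2jA^2L^2)\},$$
which tends to zero as $t\to\infty$. Together with reflection, this gives (iii).

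*(ii) implies (i).* By (5), $\xi_n/n\to0$ almost surely. The Borel-Cantelli lemma gives $E|\xi|<\infty$, and Fubini's theorem gives $E|\varepsilon|<\infty$.

*(iii) implies (i).* Put $V_n=n\theta_n$. Then $V_{n+1}=V_n+\sigma_n\xi_n+r_n$, where $\sigma_n=(n+1)a_n\in[c/b,2c/a]$, and $|r_n|$ is bounded by a constant $C_2$ on $\{|\theta_n|<1\}$.

Let $u(y)=\min(|y|,L)$, $e_L=Eu(c\xi/b)$ and $q=2b/a$. Then $e_L\le E[u(\sigma_n\xi_n)\mid\mathcal G_n]\le qe_L$. By subadditivity,
$$u(y+z)-u(y)\ge\max\{u(z)-2|y|,\,-u(z)\}.$$
Choose $R$ with $P(|V_n|>R)\le1/(2+2q)$ for all $n$. Use the first bound on $\{|V_n|\le R\}$ and the second on its complement. This gives
$$Eu(V_{n+1})-Eu(V_n)\ge e_L/2-2R-C_2-L\,P(|\theta_n|\ge1).$$
The last term tends to zero. If $E|\xi|=\infty$, we can fix $L$ so that the right side is eventually at least $1$. This is impossible because $u\le L$. □

### 3.2 The Nonlattice Limit

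From now on assume A1–A5. Put $S_n=nH_n$ and, for $n\ge2$, $Z_n=S_{n-1}\theta_n/c$. Put $W_n=h+\varepsilon_n'-2\varepsilon_n''+\varepsilon_n'''$ if $a<b$, and $W_n=h$ if $a=b$.

By Theorem 1 and the strong law, $H_n\to h$, and if $a<b$ the truncation is eventually inactive. So there is an almost surely finite random $N_0$ such that, for $n\ge N_0$,
$$S_n=S_{n-1}+W_n,\qquad Z_{n+1}=Z_n-s(Z_n)+\xi_n+\frac{W_nZ_n}{S_{n-1}}.\tag{8}$$
Also, $(Z_n)$ is tight and $Y_n-Z_n\to0$ in probability.

With the fraction read as zero when $S_{n-1}=0$, (8) defines a time-homogeneous Markov chain with state $(Z_n,S_{n-1})$. We call it the *local chain*. Started from the actual state at time $N$ and driven by the same errors, it agrees with the actual process on $\{N_0\le N\}$.

The first lemma shows that the iterate is rarely exactly at the minimizer. Put $\ell_k=\lceil k^{1/4}\rceil$.

**Lemma 1** *We have $P(Z_n=0)\to0$. With probability one, $\#\{i\in[k,k+\ell_k):Z_i=0\}=o(\ell_k)$.*

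**Proof** Run two copies of the local chain for $T$ steps from $(Z_1,S_0)=(z,y)$. Use the same $W_i$ but independent sequences $\xi_i$ and $\tilde\xi_i$. Put $w_i=W_1+\dots+W_i$ and $D_i=s(Z_i)-\xi_i$, and define $\tilde D_i$ likewise. If $y$ and all $y+w_i$ are positive, then
$$\frac{Z_{T+1}}{S_T}=\frac zy-\sum_{i=1}^T\frac{D_i}{y+w_i}.$$
If both copies end at zero, $y$ is therefore a zero of the rational function $x\mapsto\sum_i(D_i-\tilde D_i)/(x+w_i)$.

Given the errors, this function is one of at most $9^T$ candidates, whatever $z$ and $y$ are. Hence there is a finite $\Sigma_T$, depending only on the errors, with the following property. If $y>\Sigma_T$, the denominators are positive, and both copies can end at zero only if the function vanishes identically.

Identical vanishing means that $\sum_{i:w_i=w}(D_i-\tilde D_i)=0$ for every $w$. Condition on $(W_i)$ and $(\tilde\xi_i)$. At the last index $i$ with $w_i=w$, this equation prescribes $\xi_i$ as a function of $\xi_1,\dots,\xi_{i-1}$. With $\alpha=\max_xP(\xi=x)<1$, Jensen's inequality gives
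$$P(Z_{T+1}=0)^2\le E\big[P(Z_{T+1}=0\mid W_1,\dots,W_T)^2\big]\le P(\Sigma_T\ge y)+E\alpha^{\#\{w_1,\dots,w_T\}}.$$
The last term tends to zero as $T\to\infty$, because $w_i\to\infty$. So for every $\eta>0$ there are $T$ and $y_0$ such that $P(Z_{T+1}=0)\le\eta$ for all $z$ and all $y\ge y_0$.

Return to the actual process. Let $I_n$ indicate that the local chain started from the actual state at time $n-T$ has first coordinate zero at time $n$. Almost surely, $I_n=1\{Z_n=0\}$ eventually. Since $S_n\ge an$, we have $E[I_n\mid\mathcal F_{n-T-1}]\le\eta$ for large $n$. This proves the first claim.

Along each residue class modulo $T$, the variables $I_n-E[I_n\mid\mathcal F_{n-T-1}]$ are bounded martingale differences. By Azuma's inequality and the Borel-Cantelli lemma, $\sum_{k\le i<k+\ell_k}I_i\le2\eta\ell_k$ eventually. This proves the second claim. □

The next lemma identifies the possible limits. It uses, in space and time, the reduction to ladder heights that Borovkov (1980) and Vysotsky (2024) use for invariant measures.

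**Lemma 2** *For $k\in\mathbb Z$, let $\mu_k^+$ and $\mu_k^-$ be measures on $[0,\infty)$ and $(-\infty,0]$. Suppose that the $\mu_k=\mu_k^++\mu_k^-$ form a tight family of probability measures and that*
$$\mu_{k+1}=\mu_k^+*\mathcal L(\xi-\beta_+)+\mu_k^-*\mathcal L(\xi+\beta_-).\tag{9}$$
*Then $\mu_k=\mathcal L(Y)$ for all $k$ in each of the following cases:*

*(a) the problem is nonlattice;*

*(b) it is arithmetic with span $1$, and $\mu_k$ does not depend on $k$ and has a density that is constant on each interval $(j,j+1)$, $j\in\mathbb Z$.*

**Proof** *Step 1: factorization.* We work on $\mathbb Z\times\mathbb R$, write convolution as a product, and write $1$ for the unit mass at the origin. Let $\mu^\pm$ be the measure with slices $\mu_k^\pm$, and let $Q_\pm$ be the law of $(1,\xi\mp\beta_\pm)$.

For the walk with steps $\xi-\beta_+$, let $A_+$ and $B_+$ be the laws of the first weak ascending and first strict descending ladder pairs (epoch, height). For the walk with steps $\xi+\beta_-$, let $A_-$ and $B_-$ be those of the first weak descending and first strict ascending pairs. We use the following classical facts (Feller 1971, Chapters XII and XVIII; Asmussen 2003, Chapter VIII):

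- $A_\pm$ has mass less than one, and the height marginal of $\sum_{j\ge0}A_\pm^j$ is a multiple of the law of $\pm M_\pm$.
- $B_\pm$ has mass one and an integrable height.
- The Wiener-Hopf identity $1-Q_\pm=(1-A_\pm)(1-B_\pm)$ holds.

Put $\nu^\pm=\mu^\pm(1-A_\pm)$. This signed measure is carried by $\{\pm x\ge0\}$, and (9) becomes
$$\nu^+(1-B_+)+\nu^-(1-B_-)=0.\tag{10}$$
By tightness, $r(x)=\sup_k(|\nu^+|+|\nu^-|)(\{k\}\times[x,x+2])$ is bounded and tends to zero as $|x|\to\infty$.

Put $R_\pm=\sum_{j\ge0}B_\pm^j$, $\Lambda^\pm=\nu^\pm R_\mp$ and $\Lambda=\Lambda^++\Lambda^-$. Both factors of $\Lambda^\pm$ are carried by $\{\pm x\ge0\}$, and the renewal masses $R_\pm(\mathbb Z\times[x,x+1])$ are bounded. So
$$\sup_k(|\nu^\pm|R_\mp)(\{k\}\times[x,x+1])\le C_3\sum_{|i|\le|x|+2}r(i)=o(|x|).\tag{11}$$
In particular $|\nu^-|R_+B_-$ is locally finite. We may therefore rearrange and use (10):
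$$\Lambda^-(1-B_-)=\lim_N\nu^-(1-B_-)\sum_{j<N}B_+^j=-\lim_N\nu^+(1-B_+^N)=-\nu^+.$$
The limits are local. The last one holds because the height under $B_+^N$ tends to $-\infty$ and $r$ vanishes at infinity. Since $\Lambda^+(1-B_-)=\nu^+$, we get $\Lambda=\Lambda B_-$. In the same way $\Lambda=\Lambda B_+$.

*Step 2: $\Lambda$ is translation invariant.* For continuous $\psi$ with compact support, put $F(k,x)=\int\psi(x-y)\Lambda(\{k\}\times dy)$. Then $F=FB_\pm$. By (11), for every $\eta>0$ there is $C_\eta$ with $|F(k,x)|\le C_\eta+\eta|x|$.

Start a process at $(k,x)$. While its second coordinate exceeds $x_0$, subtract a step with law $B_-$. While it is below $-x_0$, subtract a step with law $B_+$. Stop at the first time $\sigma$ at which it lies in $[-x_0,x_0]$. If $x_0$ is large, the absolute value of this coordinate has uniformly negative drift before $\sigma$. It is thus a supermartingale, and $\sigma<\infty$. Since $F$ along the process is a martingale,
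$$|F(k,x)|\le\sup_{j,\,|y|\le x_0}|F(j,y)|+C_\eta P(\sigma>n)+\eta|x|.$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $F$ is bounded. The Wiener-Hopf identity now gives $F=FQ_\pm$.

We apply the theorem of Choquet and Deny (1960): if $Q$ is a probability measure on a locally compact abelian group, every bounded continuous solution of $F=FQ$ is invariant under translation by the support of $Q$. As $\psi$ is arbitrary, $\Lambda$ is invariant under the supports of $Q_+$ and $Q_-$.

The support of $\xi$ contains $0$. So in case (a) these supports generate a dense subgroup of $\mathbb Z\times\mathbb R$. In case (b), $\Lambda$ is also invariant under $(1,0)$, hence under $\mathbb Z^2$, and its density is constant on each interval $(j,j+1)$. In both cases $\Lambda=C_4\lambda$, where $\lambda$ is the product of counting measure and Lebesgue measure.

*Step 3: identification.* Let $\lambda^\pm$ be the restriction of $\lambda$ to $\{\pm x\ge0\}$. Then $\Lambda^\pm=C_4\lambda^\pm\pm w$, where $w$ is a signed measure on $\mathbb Z\times\{0\}$ with bounded masses. Consequently
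$$\mu^\pm=(C_4\lambda^\pm\pm w)(1-B_\mp)\sum_{j\ge0}A_\pm^j.\tag{12}$$

Let $p_k$ and $p$ be the total masses of the atoms of $\mu_k$ and of $\mathcal L(\xi)$. By (9), $p_{k+1}=p\,p_k$. If $p<1$, then $p_k=0$ for all $k$. If $p=1$, then $p_k$ is constant and $A_\pm,B_\pm$ are purely atomic. By (12), $(p_k)$ is then the convolution of a bounded sequence with a summable sequence of sum zero, and averaging over $k$ again gives $p_k=0$. Thus $\mu^\pm$ has no atoms. Then neither has $\Lambda^\pm$, so $w=0$.

Let hats denote Fourier transforms of height marginals. By (12), the characteristic function of $\mu_k$ is
$$\frac{C_4}{\mathrm it}\left(\frac{1-\hat B_+}{1-\hat A_-}-\frac{1-\hat B_-}{1-\hat A_+}\right)=C_4\,\frac{e^{\mathrm it\beta_-}-e^{-\mathrm it\beta_+}}{\mathrm it}\,\frac{Ee^{\mathrm it\xi}}{(1-\hat A_+)(1-\hat A_-)}.$$
This is a constant multiple of $Ee^{\mathrm itY}$. Letting $t\to0$ shows that the constant is one. □

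**Proof of Theorem 2** Work conditionally on an initial event. Let $\pi_n^+$ and $\pi_n^-$ be the restrictions of the law of $Z_n$ to $(0,\infty)$ and $(-\infty,0)$. By tightness, every subsequence has a further subsequence $n_j$ along which $\pi^\pm_{n_j+k}$ converges weakly, say to $\mu_k^\pm$, for every $k\in\mathbb Z$.

By Lemma 1, the $\mu_k^++\mu_k^-$ are probability measures, and they form a tight family. For large $n$, $\xi_n$ keeps its law and is independent of $Z_n$ under the conditioning. The last term of (8) tends to zero in probability. Hence (9) holds, and Lemma 2(a) gives $Z_{n_j}\Rightarrow Y$. □

### 3.3 Arithmetic Problems

Assume A6 and that the problem is arithmetic. Dividing $f$, the errors, $a$ and $b$ by $d$ leaves (1) unchanged, so we take $d=1$. Put $K=\lfloor Y\rfloor$. By (2), $Y-K$ is uniform on $(0,1)$ and independent of $K$. Hence $\bar m:=EK=m-1/2$.

Let $\Pi$ be the kernel on $\mathbb Z$ that sends $j$ to $j-s(j+\tfrac12)+\xi$. For $V(j)=j^2$ we have $\Pi V(j)-V(j)\le-2|j|+C_5$. So from any starting state, the Cesàro averages of the laws of this chain are tight, and their limit points are stationary.

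Adding an independent uniform variable on $(0,1)$ to a stationary law gives a solution of (9). By Lemma 2(b), $\mathcal L(K)$ is therefore the only stationary law. Fix $j_0$ with $P(K=j_0)>0$. This state is accessible from every state, and by the drift inequality it is visited infinitely often.

We use the following consequence of the drift inequality and accessibility (Meyn and Tweedie 1993, Theorem 17.4.2). For every $u(j)=O(1+|j|)$, the Poisson equation
$$v-\Pi v=u-Eu(K)$$
has a solution $v(j)=O(1+j^2)$. Averaging by means of this equation is a standard device (Benveniste, Métivier, and Priouret 1990).

Put $\Delta_u=Ev(\xi+\beta_-)-Ev(\xi-\beta_+)$. Changing the step of $\Pi$ at $0$ to $\xi+\beta_-$ gives a kernel $\Pi'$ for which $\mathcal L(K+1)$ is stationary, and $\Pi'v=\Pi v+\Delta_u1_{\{0\}}$. Integrating $v-\Pi'v$ against this law yields
$$\Delta_u\,P(K=-1)=Eu(K+1)-Eu(K).\tag{13}$$
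The choice $u(j)=j$ shows that $P(K=-1)>0$.

Define the *phase* by $\Phi_{N_0}=Z_{N_0}$ and $\Phi_{n+1}=\Phi_n+W_nZ_n/S_{n-1}$. By (8), $Z_n-\Phi_n\in\mathbb Z$.

For quantities indexed by a time $k$, we write $\tilde O(x)$ for a term that is almost surely $O(k^\delta x)$ for every $\delta>0$. If a window length $1\le\ell\le k$ is present, the bound is uniform in $\ell$. Unmarked sums run over $k\le i<k+\ell$.

**Lemma 3** *We have $Z_k=\tilde O(1)$, $Y_k-Z_k=\tilde O(k^{-1/2})$, $\Phi_{k+1}-\Phi_k=\tilde O(1/k)$, and*
$$\Phi_{k+\ell}-\Phi_k=\sum Z_i/i+\tilde O(\sqrt\ell/k).\tag{14}$$
*On windows in which all $\Phi_i$ lie in one interval $(j,j+1)$, $j\in\mathbb Z$,*
$$\Phi_{k+\ell}-\Phi_k=\sum(\Phi_i-j+\bar m)/i+\tilde O(\sqrt\ell/k).\tag{15}$$
*On windows of length $\ell=\ell_k$ in which all $\Phi_i$ lie in one interval $(j-\frac12,j+\frac12)$, for each $u$ as above, almost surely*
$$\ell^{-1}\sum u([Z_i])=(1-\omega_k)Eu(K)+\omega_kEu(K+1)+o(1),\tag{16}$$
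*where $\omega_k\ge0$ does not depend on $u$.*

**Proof** Suppose that $e_i$ are martingale differences with $\|e_i\|_p=O(i^\delta)$ for every $p$. By Burkholder's inequality, $P(|\sum e_i|>k^{2\delta}\sqrt\ell)=O(k^{-p\delta})$. By the Borel-Cantelli lemma, almost surely
$$\Big|\sum e_i\Big|\le k^{2\delta}\sqrt\ell\quad\text{for all large $k$ and all }\ell\le k.\tag{17}$$

Apply this to $\xi_i/H_i$ and sum by parts. The sums in (7) become $\tilde O(\sqrt\ell)-\gamma\ell$, so with reflection $Z_k=\tilde O(1)$. By A6, $|\xi_k|+|W_k|=\tilde O(1)$ and $S_k=hk+\tilde O(\sqrt k)$. The next two bounds follow, and
$$\Phi_{i+1}-\Phi_i=\frac{Z_i}i+\frac{(W_i-h)Z_i}{hi}+\tilde O(i^{-3/2}).$$
We apply (17) to $(W_i-h)Z_i$ after multiplying by the predictable indicator $1\{|Z_i|\le i^\delta\}$, which is eventually one. Summation by parts gives (14). The same truncation is used below.

For (15), take $u(j)=j$. Put $K_i=\lfloor Z_i\rfloor$ and $K_i^*=K_i-s(K_i+\frac12)+\xi_i$. Then
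$$K_i-\bar m=\big(v(K_i)-v(K_i^*)\big)+\big(v(K_i^*)-\Pi v(K_i)\big).$$
Inside the window $K_{i+1}=K_i^*$, so the first terms telescope to $\tilde O(1)$. The second terms are martingale differences, defined for all $i$. So $\sum(K_i-\bar m)=\tilde O(\sqrt\ell)$. Sum by parts, and substitute $Z_i=K_i+\Phi_i-j$ in (14).

For (16), put $J_i=[Z_i]$ and $J_i^*=J_i-s(Z_i)+\xi_i$. Inside the window $J_{i+1}=J_i^*$. For all $i$,
$$E[v(J_i^*)\mid\mathcal F_{i-1}]=\Pi v(J_i)+\Delta_u1\{J_i=0,Z_i<0\}+O(1)1\{Z_i=0\}.$$
The same decomposition, together with Lemma 1, gives
$$\sum\big(u(J_i)-Eu(K)\big)=\Delta_u\sum1\{J_i=0,Z_i<0\}+o(\ell).$$
Let $\omega_k$ be the last sum divided by $\ell P(K=-1)$, and use (13). □

**Proof of Theorem 3** (a) Here $\bar m>0$ and $\rho=1+1/\bar m$. We first show that the phase cannot stall at an integer.

Over a window of length $\ell_k$ the phase varies by $\tilde O(k^{-3/4})$. So it either stays in one interval $(j,j+1)$ or stays within $o(1)$ of an integer. In the first case use (15). In the second use (14) and (16) with $u(j)=j$. Either way,
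$$\Phi_{k+\ell_k}-\Phi_k\ge(\bar m-o(1))\,\ell_k/k.$$
Joining windows, we find for all large $k$ and all $n\ge k$ that
$$\Phi_n-\Phi_k\ge\tfrac12\bar m\log(n/k)-k^{-2/3}.\tag{18}$$

For large integers $j$, let $n_j$ be the first time at which $\Phi_n\ge j$. Then $\Phi_{n_j}=j+\tilde O(1/n_j)$. By (18), $n_{j+1}/n_j$ is bounded, and $\Phi_n\in(j,j+1)$ for $n_j+\sqrt{n_j}\le n<n_{j+1}$. In the first $\lceil\sqrt{n_j}\rceil$ steps after $n_j$, the phase moves by $\tilde O(n_j^{-1/2})$. Apply (15) on boundedly many windows covering the remaining steps. Then $x_n=\Phi_n-j+\bar m$ satisfies
$$x_n=\bar m+\sum_{i=n_j}^{n-1}\frac{x_i}i+\tilde O(n_j^{-1/2}),\qquad n_j\le n\le n_{j+1}.$$
Without the error term, the solution is exactly $\bar mn/n_j$. By Gronwall's inequality,
$$\Phi_n=j+\bar m(n/n_j-1)+\tilde O(n_j^{-1/2}),\qquad n_j\le n\le n_{j+1}.\tag{19}$$

Taking $n=n_{j+1}$ gives $n_{j+1}/n_j=\rho+\tilde O(n_j^{-1/2})$. Thus $n_j$ grows geometrically and the errors are summable. So $j\log\rho-\log n_j=\tau+\tilde O(n_j^{-1/2})$ for a finite random variable $\tau$. Since $\varphi$ is Lipschitz as a map into $\mathbb R/\mathbb Z$, (19) and Lemma 3 give (4).

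(b) The map $\varphi$ induces a homeomorphism from $\mathbb R/(\log\rho)\mathbb Z$ onto $\mathbb R/\mathbb Z$. So there is a continuous function $\Psi$ of period one with $\Psi(\varphi(t))=e^{2\pi\mathrm it/\log\rho}$. By (a), almost surely
$$n^{-2\pi\mathrm i/\log\rho}\,\Psi(Y_n)\to\chi:=e^{2\pi\mathrm i\tau/\log\rho}.\tag{20}$$
Since $E[\chi\mid\mathcal F_n]\to\chi$ and $|\chi|=1$, some initial event $\Gamma$ has $E[\chi\mid\Gamma]\ne0$. By (20), $E[\Psi(Y_n)\mid\Gamma]$ does not converge.

(c) All but countably many $t$ satisfy $P(t+\tau\in(\log\rho)\mathbb Z)=0$. Fix such a $t$ and an integer $L$. Along the given sequence, the fractional parts of $Z_{n-L},\dots,Z_n$ all tend to $\varphi(t+\tau)\in(0,1)$. So with probability tending to one, $\lfloor Z_n\rfloor$ results from $\lfloor Z_{n-L}\rfloor$ by $L$ steps of $\Pi$, driven by errors independent of $Z_{n-L}$.

Under A7, $\Pi(j,j)>0$ for all $j$, so $\Pi^L(j,\cdot)\to\mathcal L(K)$. Let $n\to\infty$ and then $L\to\infty$, and use the tightness of $(Z_n)$. The integer and fractional parts of $Z_n$ converge jointly in law to independent copies of $K$ and $\varphi(t+\tau)$. □

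**Proof of Theorem 4** Here $m=0$ and $\bar m=-1/2$.

*Step 1: almost surely, the fractional part of $\Phi_n$ does not tend to $1/2$.* For fixed $N$, let $\tilde K_n$ be the $\Pi$-chain started from $\lfloor Z_N\rfloor$ at time $N$ and driven by the $\xi_n$. Put $\tilde S_n=S_{N-1}+W_N+\dots+W_n$. If the fractional part tends to $1/2$, then for some $N$ we have $\lfloor Z_n\rfloor=\tilde K_n$, $Z_n\notin\mathbb Z$, $|\theta_n|<1$ and $S_n=\tilde S_n>0$ for all $n\ge N$. Since $\theta_n\to0$, it follows that
$$\sum_{n\ge N}\frac{\tilde K_{n+1}-\tilde K_n}{\tilde S_n}=-\frac{\theta_N}c.\tag{21}$$
It suffices to show that, for each $N$, the event that all $\tilde S_n$ are positive and (21) holds is null.

By A3, $\Pi$ has two loops at $j_0$ with different first steps. Joining them in the two possible orders gives two different paths from $j_0$ to $j_0$ of the same length $L$. From the first visit of $\tilde K$ to $j_0$, cut time into blocks of length $L$. The state $j_0$ is recurrent for $\Pi^L$, since it has positive stationary mass. Also $P(W_1=h)>0$, since $\varepsilon$ is discrete. So infinitely many blocks start and end at $j_0$ and have $W_n=h$ throughout.

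Condition on $\mathcal F_{N-1}$, on all $W_n$, on the path before the first block, and on the values of $\tilde K$ at the ends of the blocks. The contributions of the blocks to (21) are then independent. On each of the special blocks just found, the contributions of the two paths differ by $\sum_{i=1}^Lc_i/(y+ih)$. Here $y$ is the value of $\tilde S$ just before the block, and the $c_i$ are fixed and not all zero. This difference is nonzero for large $y$. So infinitely many contributions have largest atom at most $1-q$, for a fixed $q>0$.

By the zero-one law, the series of contributions either diverges almost surely or converges almost surely. In the second case we use a theorem of Lévy (1931): the sum of a convergent series of independent variables has no atoms if the product of their largest atoms is zero. In either case (21) has conditional probability zero.

*Step 2: locking.* By Step 1, there are a random $\eta\in(0,1/8)$ and arbitrarily large $N$ such that $|\Phi_N-j|\le\frac12-2\eta$ for some integer $j$. Fix a large such $N$ and put $x_n=\Phi_n-j$. If $0<x_i\le\frac12-\eta$ for $k\le i<n$, then
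$$x_n\le x_k-\tfrac12\eta\log(n/k)+\tilde O(1/k).\tag{22}$$
For $n\le2k$ this follows from (15), because $k^\delta\sqrt\ell-\eta\ell/4\le k^{2\delta}/\eta$. Summing over dyadic windows gives it uniformly for all $n$.

A run of positive values of $x_n$ begins either at $N$ or at a later time $k$ with $x_k=\tilde O(1/k)$. In both cases it begins at or below $\frac12-2\eta$. By (22) and induction it stays below $\frac12-\eta$, and it ends in finite time. Within a run of the second kind, (22) forces $n\le2k$ and $x_n=\tilde O(1/n)$. Negative runs are symmetric. Hence $\Phi_n=j+\tilde O(1/n)$, and $\operatorname{dist}(Y_n,\mathbb Z)\to0$.

*Step 3: the limit.* By Step 2 and (14) with $\ell=\ell_k$, we have $\ell^{-1}\sum[Z_i]\to0$. Then (16) with $u(j)=j$ gives $\omega_k\to1/2$. Applying (16) to indicators, we get almost surely, for every integer $r$,
$$\ell_k^{-1}\sum1\{[Z_i]=r\}\to\tfrac12P(K=r)+\tfrac12P(K+1=r)=P([Y]=r).\tag{23}$$
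Joining windows proves (a).

For (b), A7 and $a<b$ imply that $0$ is an atom of $W_1$, and that $\beta_+$, $-\beta_-$ and $0$ are atoms of $\xi$. If $W_n=0$ and $\xi_n=s(Z_n)$, the local chain does not move. Its kernel is therefore $q_0I+(1-q_0)P_0$, for some $q_0\in(0,1)$ and some Markov kernel $P_0$. The binomial laws with $n$ and $n+1$ trials are $O(n^{-1/2})$ apart in total variation. Hence so are the laws of the local chain after $n$ and $n+1$ steps.

Condition on an initial event $\Gamma$, and start the local chain at a later fixed time $N$. Its laws at any two times in $[k,k+\ell_k)$ are $O(k^{-1/4})$ apart. Taking expectations in (23) gives
$$\limsup_k\big|P([Z_k]=r\mid\Gamma)-P([Y]=r)\big|\le2P(N_0>N\mid\Gamma).$$
Let $N\to\infty$ and use Step 2. □

## 4 A NUMERICAL EXAMPLE

Let $f(\theta)=\max(\theta,-\beta\theta)$ with $\beta\ge1$. This is the cost of a surplus $\theta$ under unit holding cost and shortage cost $\beta$. Let $\varepsilon+1/4$ be Bernoulli with parameter $1/4$, and take $a=b=c=1$. For almost every starting point the iterates avoid the integers, and (1) is stochastic subgradient descent on a convex function with step size $1/n$.

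Here $Y_n=n\theta_n$, and $\xi$ takes the values $-1,0,1$ with probabilities $3/16,5/8,3/16$. Thus $M_\pm=0$ and $m=(\beta-1)/2$. The entries of Table 1 are computed exactly from Theorems 2–4.

**Table 1:** Behavior of $n\theta_n$ for three choices of the shortage cost.

| $\beta$ | Theorem | Behavior |
|---|---|---|
| irrational | 2 | The limit law is that of $U+\xi$, with $U$ uniform on $(-1,\beta)$. |
| $3$ | 3 | Asymptotically, the fractional part makes one turn each time $n$ triples. |
| $1$ | 4 | The empirical law tends to the masses $(3,16,26,16,3)/64$ on $-2,\dots,2$. |

For $\beta=3$, the failure of convergence needs no conditioning.

**Proposition 1** *For $\beta=3$, there is a set of real starting points of positive Lebesgue measure from which $n\theta_n$ does not converge in distribution.*

**Proof** Let $\chi$ be the limit in (20), defined as zero if the limit does not exist. Let $F_n(x)$ be its expectation when the recursion is started from $x$ at time $n$. Then
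$$F_n(x)=EF_{n+1}\big(x-g(x)/n+\xi/n\big).$$
Off the integers, the map $x\mapsto x-g(x)/n$ translates the positive half-line to the left and the negative half-line to the right. The two images cover almost all of $\mathbb R$. So if $F_n=0$ almost everywhere, then $EF_{n+1}(y+\xi/n)=0$ for almost every $y$. In the essential supremum norm this gives $\frac58\|F_{n+1}\|\le\frac38\|F_{n+1}\|$. Hence $F_{n+1}=0$ almost everywhere.

Suppose that $F_1=0$ almost everywhere, and let $\theta_1$ have a density. Every $\theta_n$ then has a density, so $E[\chi\mid\mathcal F_{n-1}]=F_n(\theta_n)=0$ for all $n$. This contradicts $|\chi|=1$. Therefore $F_1\ne0$ on a set of positive measure. From each point of that set, (20) shows that $E\Psi(n\theta_n)$ does not converge. □
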